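# Sharp acceleration and slowdown by alternating golden ratio extrapolation for strongly pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Chu proposed two projection contraction algorithms in which a golden ratio extrapolation is applied at every step or at every second step. They observed numerically that alternation and a large extrapolation parameter $\psi$ speed up convergence. We determine how large such effects can be for strongly pseudo-monotone problems with a fixed Lipschitz bound and condition number $\kappa$, when all algorithms use the same step-size rule. For any prescribed parameters of the alternating algorithm and all large $\kappa$, we construct a problem in $\mathbb R^4$ on which its R-linear factor is at most a constant $q<1$, from every starting point. On this problem the non-alternating algorithm has factor at least $1-12/\kappa$ for every choice of relaxation and extrapolation parameters, from all starting points outside a thin cone. This gain of order $\kappa$ is the largest possible. If the dimension and the Lipschitz constant may grow, an unbounded gain occurs without any long initial phase. Conversely, we give problems in $\mathbb R^4$ which take $O(\sqrt\kappa+\log(1/\varepsilon))$ iterations for each fixed $\psi$ below the golden ratio. On an open set of starting points they take order $\kappa\log(1/\varepsilon)$ iterations if $\psi$ is above the golden ratio or if alternation is used.

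**Keywords:** projection contraction method; golden ratio; alternating extrapolation; strongly pseudo-monotone operator; lower bound; Parrondo's paradox

**Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be Lipschitz continuous. The variational inequality problem VI$(A,C)$ asks for $u^*\in C$ such that
$$\langle Au^*,u-u^*\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$
A standard alternative to the extragradient method [2] is the projection and contraction method [3, 4]. Its step from a point $v_n$ is
$$\begin{cases}\bar u_n=P_C(v_n-\lambda_nAv_n),\\ d_n=v_n-\bar u_n-\lambda_n(Av_n-A\bar u_n),\\ u_{n+1}=v_n-\gamma\beta_nd_n,\qquad \beta_n=\langle v_n-\bar u_n,d_n\rangle/\|d_n\|^2,\end{cases}\tag{1.2}$$
where $\gamma\in(0,2)$, and $\beta_n=0$ if $d_n=0$. The classical method takes $v_n=u_n$.

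Malitsky [5] introduced an extrapolation which averages the whole trajectory with weights given by the golden ratio $\phi=\frac{1+\sqrt5}2$. The parameter range of his algorithm was later enlarged in [6, 7]. Extrapolation at every second step goes back to Mu and Peng [8], and was combined with (1.2) by Shehu and Iyiola [9]. Zhang and Chu [1] brought these ideas together. For $\psi>1$ they studied (1.2) with
$$\textbf{Algorithm G:}\qquad v_n=\frac{\psi-1}{\psi}u_n+\frac1\psi v_{n-1},$$
$$\textbf{Algorithm AG:}\qquad v_n=\begin{cases}\frac{\psi-1}{\psi}u_n+\frac1\psi v_{n-1},&n\text{ odd},\\ u_n,&n\text{ even}.\end{cases}$$
These are Algorithms 3.1 and 4.1 of [1]. Both use the step sizes
$$\lambda_{n+1}=\min\left\{\frac{\mu\|v_n-\bar u_n\|}{\|Av_n-A\bar u_n\|},\ \xi_n\lambda_n+\tau_n\right\},\tag{1.3}$$
where the first term is omitted if $Av_n=A\bar u_n$.

For strongly pseudo-monotone $A$, both algorithms converge R-linearly [1, Theorems 3.2 and 4.2]. The two guarantees differ only by a constant factor in the number of iterations. In the experiments of [1], however, AG is faster than G, and both improve as $\psi$ increases. This raises two questions. How much can alternation gain on a given problem, in particular over the best tuning of G? Can the observed ordering be turned into a theorem?

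The closest earlier comparison is due to Iutzeler and Hendrickx [10]. They noted that alternated inertia is a form of alternated relaxation. For affine averaged maps with nonnegative spectrum, their formulas show that it beats the best constant relaxation by a bounded factor. Larger gains from varying steps are known for Richardson's iteration [11], the heavy ball method [12] and the extragradient method [13]. They come from specially designed schedules with long steps or momentum. Algorithm AG has neither: it alternates two relaxation factors in $(0,2)$, each of which is also available to G. To our knowledge, no unbounded separation was known in this situation.

We fix $\mu,\lambda_1,\xi_n,\tau_n$ for all algorithms. We denote by $\mathcal P(\kappa)$ the strongly pseudo-monotone problems with a fixed Lipschitz bound and condition number $\kappa$ (Definition 2.2). Our results are as follows.

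- For any $(\gamma,\psi)$ and large $\kappa$, there is a problem in $\mathcal P(\kappa)$ on which AG has an asymptotic rate independent of $\kappa$. Outside a thin cone of starting points, G has factor at least $1-12/\kappa$, however its two parameters are chosen (Theorem 3.1).
- If the dimension and the Lipschitz constant are unrestricted, AG can reduce the error by a fixed factor in every 36 iterations, while every tuning of G needs arbitrarily long to halve it from most starting points (Theorem 4.1). This is impossible with a bounded Lipschitz constant in the setting of that theorem (Remark 4.1).
- On other problems in $\mathcal P(\kappa)$, increasing $\psi$ past a prescribed threshold, or alternating, costs a factor of order $\kappa$ (Theorem 5.1). Hence $\kappa$ is the exact order of both the largest gain and the largest loss from alternation on $\mathcal P(\kappa)$ (Corollary 5.1).

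All our examples are unconstrained and finite-dimensional, so they also satisfy the weak continuity assumption of [1]. Like Example 5.1 there, they are positive scalar multiples of monotone operators. The first two are instances of Parrondo's paradox, in which alternating losing strategies wins [14]; see [15] for a version concerning the stability of fixed points. The expansions in Sections 3 and 5 follow the idea of backward error analysis [16].

Section 2 contains the preliminaries. Sections 3 and 4 give the asymptotic and the uniform acceleration results. Section 5 gives the slowdown result, and Section 6 concludes.

## 2. Preliminaries

**Assumption 2.1.** *The numbers $\mu\in(0,1)$, $\lambda_1>0$, $\xi_n\ge1$ and $\tau_n\ge0$ are fixed, with $\sum(\xi_n-1)<\infty$ and $\sum\tau_n<\infty$.*

This covers every choice allowed in [1]. Constants below may depend on these data. Put $\Lambda_1=\lambda_1$ and $\Lambda_{n+1}=\xi_n\Lambda_n+\tau_n$. Then $\Lambda_n$ is nondecreasing with a finite limit $\Lambda$, and $\lambda_n\le\Lambda_n$. We call $v_1$ the starting point; it can be prescribed by taking $u_1=v_0=v_1$.

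**Definition 2.1.** *$A$ is $\eta$-strongly pseudo-monotone if $\langle Av,u-v\rangle\ge0$ implies $\langle Au,u-v\rangle\ge\eta\|u-v\|^2$ for all $u,v\in H$. The R-linear factor of a sequence $v_n\to u^*$ is $\limsup_n\|v_n-u^*\|^{1/n}$.*

**Definition 2.2.** *For $\kappa\ge1$, the class $\mathcal P(\kappa)$ consists of the solvable problems* (1.1) *in which $A$ is $L$-Lipschitz and $(L/\kappa)$-strongly pseudo-monotone, with $L=\mu/\Lambda$. A problem is regular if*
$$\Lambda\|Av-A\bar u\|\le\mu\|v-\bar u\|\quad\text{whenever }v\in H,\ \lambda\in[\lambda_1,\Lambda],\ \bar u=P_C(v-\lambda Av).$$

Problems in $\mathcal P(\kappa)$ are regular. On a regular problem, induction in (1.3) gives $\lambda_n=\Lambda_n$. Thus the algorithms compared below use exactly the same step sizes.

**Lemma 2.1.** *Let $\theta=1-1/\psi$. Both algorithms satisfy $v_{n+1}=v_n-\gamma_n\beta_nd_n$. For G, $\gamma_n=\theta\gamma$. For AG, $\gamma_n=\gamma$ if $n$ is odd and $\gamma_n=\theta\gamma$ if $n$ is even.*

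*Proof.* An extrapolation step reads $v_{n+1}=v_n+\theta(u_{n+1}-v_n)$. Now use (1.2). □

We shall need the weighted mean and variance
$$\bar\gamma=\frac{\gamma_1^2+\gamma_2^2}{\gamma_1+\gamma_2},\qquad V=\frac{\gamma_1(\gamma_1-\bar\gamma)^2+\gamma_2(\gamma_2-\bar\gamma)^2}{\gamma_1+\gamma_2}.\tag{2.1}$$
For G, $\bar\gamma=\theta\gamma$ and $V=0$. For AG, $\bar\gamma=\gamma\frac{1+\theta^2}{1+\theta}\in(\theta\gamma,\gamma)$ and $V>0$.

The next estimate is the one used in [1, Theorem 3.2].

**Lemma 2.2.** *On a regular, $\eta$-strongly pseudo-monotone problem with solution $u^*$,*
$$\|v_{n+1}-u^*\|^2\le\|v_n-u^*\|^2-c\big(\|v_n-\bar u_n\|^2+\lambda_1\eta\|\bar u_n-u^*\|^2\big),\tag{2.2}$$
*where $c>0$ depends only on $\mu,\gamma,\psi$. In particular, on $\mathcal P(\kappa)$ both algorithms have R-linear factor at most $1-c'/\kappa$, with $c'>0$ independent of the problem and of $\kappa$.*

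*Proof.* If $v_n=\bar u_n$, then $v_n=u^*$. Otherwise regularity gives $\langle v_n-\bar u_n,d_n\rangle\ge(1-\mu)\|v_n-\bar u_n\|^2$ and $\|d_n\|\le2\|v_n-\bar u_n\|$, so $\beta_n\ge(1-\mu)/4$. The projection inequality and strong pseudo-monotonicity give $\langle d_n,\bar u_n-u^*\rangle\ge\lambda_n\eta\|\bar u_n-u^*\|^2$. Hence
$$\|v_{n+1}-u^*\|^2\le\|v_n-u^*\|^2-\gamma_n(2-\gamma_n)\beta_n\langle v_n-\bar u_n,d_n\rangle-2\gamma_n\beta_n\lambda_n\eta\|\bar u_n-u^*\|^2,$$
which implies (2.2). For the last assertion, use $\|v_n-u^*\|^2\le2\|v_n-\bar u_n\|^2+2\|\bar u_n-u^*\|^2$. □

**Lemma 2.3.** *Let $C=H=\mathbb R^d$. Let $M$ be $3$-Lipschitz and $\alpha$-strongly monotone with $M0=0$. Let $f:\mathbb R^d\to[h,b_0]$, where $0<h\le b_0\le1/100$, and put*
$$Au=\Lambda^{-1}f(u)Mu.\tag{2.3}$$
*Then $A$ is $(\alpha h/\Lambda)$-strongly pseudo-monotone and the solution is $0$. If $v_n\neq0$ and $b_n=\lambda_nf(v_n)/\Lambda$, then*
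$$\bar u_n=v_n-b_nMv_n,\qquad v_{n+1}=v_n-a_nM\bar u_n,\qquad a_n=\gamma_nb_nB_n,\tag{2.4}$$
*where $B_n=\langle Mv_n,M\bar u_n\rangle/\|M\bar u_n\|^2$ satisfies $|B_n-1|\le4b_n$. Moreover,*
$$\|v_{n+1}-v_n\|\le\|u_{n+1}-v_n\|\le6b_n\|v_n\|.\tag{2.5}$$

*Proof.* If $\langle Av,u-v\rangle\ge0$, then $\langle Mv,u-v\rangle\ge0$, and so $\langle Mu,u-v\rangle\ge\alpha\|u-v\|^2$. This proves the first assertion. Since $d_n=\lambda_nA\bar u_n$, the vector $\beta_nd_n$ is the orthogonal projection of $b_nMv_n$ onto the line through $M\bar u_n$. This gives (2.4) and (2.5). Finally, $\|M\bar u_n-Mv_n\|\le3b_n\|Mv_n\|$ implies $|B_n-1|\le3b_n/(1-3b_n)$. □

By (2.5), $\|u_{n+1}\|$ and $\|v_n\|$ differ by a factor of at most two in our examples. We therefore state all estimates for $v_n$.

We identify $\mathbb R^4$ with $\mathbb C^2$. For $u=(x,y)\ne0$, let $t(u)=\log(|x|/|y|)\in[-\infty,\infty]$.

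**Lemma 2.4.** *Let $m_1,m_2:\mathbb R\to\mathbb C$ be $\ell$-Lipschitz and constant on each side of $[-T,T]$. Put $Mu=(m_1(t(u))x,\ m_2(t(u))y)$ and $M0=0$. Then $M$ has Lipschitz constant at most $\sup|m_j|+2\ell\cosh T$, and*
$$\langle Mu-Mv,u-v\rangle\ge(\inf\operatorname{Re}m_j-2\ell\cosh T)\|u-v\|^2.$$

*Proof.* The map is continuous, and locally Lipschitz away from $0$. We have $\|\nabla t(u)\|=2\cosh t(u)/\|u\|$. Hence, almost everywhere, the derivative of $M$ differs from $\operatorname{diag}(m_1,m_2)$ by an operator of norm at most $2\ell\cosh T$. Integrate along almost every segment and use continuity. □

For $|m|\le3$, $0<a\le3b$ and $b\le1/100$, Taylor's formula gives
$$\log(1-am+abm^2)=a\Big[-m+\Big(b-\frac a2\Big)m^2+\Big(ab-\frac{a^2}3\Big)m^3+O(b^3)\Big],\tag{2.6}$$
with an absolute constant in the remainder.

**Lemma 2.5** (Runge; see [17, Chapter 13]). *Let $K\subset\mathbb C$ be compact with connected complement. Every function holomorphic near $K$ is a uniform limit on $K$ of polynomials.*

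## 3. Acceleration of the largest possible order

In this section we fix the parameters $\gamma,\psi$ of AG and a number $T>0$. The symbols $\bar\gamma$ and $V$ always refer to this algorithm.

We construct a slow region which the ratio $|x|/|y|$ can cross only by passing two gates. A constant relaxation passes the first gate only if it is large enough, and the second only if it is small enough. The two requirements will be incompatible. AG passes both because of its variance $V$.

**Example 3.1.** Put
$$J=2\cosh(T+12),\qquad\sigma=\frac1{8J},\qquad b_0=\frac\mu{2+3J},\qquad\nu=\frac{\sigma^3V}{16}.$$
For large $\kappa$, let $h=2\mu/\kappa$. Choose $n_0$ with $\Lambda_{n_0}\ge(1-h^2)\Lambda$, and let $\epsilon_0=\min\{\nu h^2,1/(2n_0)\}$. Define continuous functions of $s\in\mathbb R$ by the following conditions, with affine interpolation on the remaining intervals:

- $f=b_0$ on $(-\infty,1]\cup[12,\infty)$ and $f=h$ on $[2,11]$;
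- $\epsilon=\epsilon_0$ on $(-\infty,1]$ and $\epsilon=\nu h^2$ on $[2,\infty)$;
- $r=1+\sigma$ on $(-\infty,6]$ and $r=1$ on $[7,\infty)$;
- $\omega_1=\sigma\max\{0,1-|s-4|\}$ and $\omega_2=\sigma\max\{0,1-|s-9|\}$.

Let
$$k=hk_0+h^2rk_1,\qquad k_0=1-\frac{\bar\gamma}2,\qquad k_1=2+\frac{\bar\gamma-\bar\gamma^2}2-V,$$
$$m_1=r-\epsilon-k\omega_1^2+i\omega_1,\qquad m_2=r-k\omega_2^2+i\omega_2.$$
Evaluate all these functions at $s(u)=t(u)-T$. Put $Mu=(m_1x,m_2y)$, and define $A$ by (2.3).

Below, $h$ is sufficiently small. Constants in $O(\cdot)$ are independent of $h$, $n$, the starting point and the relaxation factors $\gamma_n\in(0,2)$ that are applied.

**Lemma 3.1.** *The problem of Example 3.1 belongs to $\mathcal P(\kappa)$.*

*Proof.* For small $h$, the functions $m_j$ are $2\sigma$-Lipschitz, $|m_j|\le2$ and $\operatorname{Re}m_j\ge3/4$. Since $2\sigma J=1/4$, Lemma 2.4 shows that $M$ is $3$-Lipschitz and $\frac12$-strongly monotone. The functions $fm_j$ are bounded by $2b_0$ and are $3b_0$-Lipschitz. Thus $A$ has Lipschitz constant at most $(2+3J)b_0/\Lambda=\mu/\Lambda$. Lemma 2.3 gives the modulus $h/(2\Lambda)=\mu/(\Lambda\kappa)$. □

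Write $s_n=s(v_n)$ and $\bar s_n=s(\bar u_n)$. By (2.4), a step multiplies the $j$th complex coordinate by
$$p_j=1-a_nm_j(\bar s_n)\big(1-b_nm_j(s_n)\big)\ne0.\tag{3.1}$$
In the next two lemmas $s_n$ is finite.

**Lemma 3.2.** *If $s_n\le5/2$ or $s_n\ge10$, then $0\le\bar s_n-s_n\le h^2$ and*
$$a_n\epsilon_0/4\le s_{n+1}-s_n\le\epsilon(\bar s_n).$$

*Proof.* On $(-\infty,3]$ and on $[10,\infty)$, the function $r$ is constant, $m_1=r-\epsilon$ and $m_2=r$. Therefore
$$\bar s_n-s_n=\log\Big(1+\frac{b_n\epsilon(s_n)}{1-b_nr}\Big)\in[0,h^2].$$
In particular, $\bar s_n$ lies in the same half-line and $\epsilon(\bar s_n)\ge\epsilon(s_n)$. From (3.1),
$$p_1-p_2=a_n\big[\epsilon(\bar s_n)(1-b_nr+b_n\epsilon(s_n))-b_nr\epsilon(s_n)\big]\in\big[a_n\epsilon_0/2,\ a_n\epsilon(\bar s_n)\big].$$
Since $p_2\in[1/2,1]$, $a_n\le1/2$ and $s_{n+1}-s_n=\log(p_1/p_2)$, the result follows. □

**Lemma 3.3.** *If $n\ge n_0$ and $s_n\in[2,11]$, then $a_n=\gamma_nh(1+hr+O(h^2))$ and*
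$$s_{n+1}-s_n=a_n\big[\nu h^2+\Omega\,Q(\gamma_n,r)+O(h^3)\big].\tag{3.2}$$
*Here $r$ and $\Omega=\omega_1^2-\omega_2^2$ are evaluated at $s_n$, and*
$$Q(g,r)=\frac h2\big(1+3hr(\bar\gamma-1)\big)(g-\bar\gamma)+h^2r\big((g-\bar\gamma)^2-V\big).\tag{3.3}$$

*Proof.* Write $a,b,g$ for $a_n,b_n,\gamma_n$, and put $m_j=m_j(s_n)$, $\tilde m_j=m_j(\bar s_n)$. We have $b=h+O(h^3)$ and $\operatorname{Re}m_j=r+O(h)$. Hence
$$\bar s_n-s_n=\log|1-bm_1|-\log|1-bm_2|=O(h^2),$$
and $\tilde m_j=m_j+O(h^2)$. The $j$th coordinate of $M\bar u_n$ is therefore that of $Mv_n$ multiplied by $1-hm_j+O(h^2)$. It follows that
$$B_n=\frac{1-hr+O(h^2)}{1-2hr+O(h^2)}=1+hr+O(h^2),$$
which gives the formula for $a$.

By (3.1),
$$\log|p_j|=\log|1-am_j+abm_j^2|-a\operatorname{Re}(\tilde m_j-m_j)+O(ah^3).$$
The function $\operatorname{Re}(m_1-m_2)$ is $O(h)$-Lipschitz. So the middle terms for $j=1,2$ differ by $O(ah^3)$. Also,
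$$\operatorname{Re}(m_1-m_2)=-\nu h^2-k\Omega,$$
$$\operatorname{Re}(m_1^2-m_2^2)=-(1+2rk)\Omega+O(h^2),\qquad\operatorname{Re}(m_1^3-m_2^3)=-3r\Omega+O(h).$$
Substitution in (2.6) yields
$$s_{n+1}-s_n=a\Big\{\nu h^2+\Omega\Big[k-\Big(b-\frac a2\Big)(1+2rk)-r(3ab-a^2)\Big]+O(h^3)\Big\}.$$
Now $b-a/2=h(1-g/2)-gh^2r/2+O(h^3)$. Up to $O(h^3)$, the square bracket equals
$$\frac h2(g-\bar\gamma)+h^2r\Big[g^2+\Big(k_0-\frac52\Big)g+k_1-2k_0\Big].$$
By the definitions of $k_0$ and $k_1$, this is $Q(g,r)$. □

**Theorem 3.1.** *Under Assumption 2.1, fix $\gamma\in(0,2)$, $\psi>1$ and $T>0$. There are $q<1$ and $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, the problem in $\mathcal P(\kappa)$ given by Example 3.1 has the following properties.*

*(i) For every starting point, AG with parameters $\gamma,\psi$ satisfies $\limsup_n\|v_n\|^{1/n}\le q$.*

*(ii) For every $v_1=(x,y)$ with $0<|x|<e^T|y|$, G with arbitrary parameters $\gamma'\in(0,2)$ and $\psi'>1$ satisfies*
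$$\liminf_{n\to\infty}\|v_n\|^{1/n}\ge1-\frac{12}\kappa.$$

*Proof.* When $s_1$ is finite, Lemmas 3.2 and 3.3 give
$$|s_{n+1}-s_n|=O(h^2),\qquad n\ge n_0.\tag{3.4}$$

(i) By (2.1) and (3.3), the factors of AG satisfy
$$\gamma_nQ(\gamma_n,r)+\gamma_{n+1}Q(\gamma_{n+1},r)=0\quad\text{for every }r.$$
Let $n\ge n_0$ and $s_n\in[9/4,21/2]$. Then (3.2) applies at $n$ and $n+1$. Between these two steps, $r$ and $\Omega$ change by $O(h^2)$, while $Q=O(h)$. Adding the two formulas gives
$$s_{n+2}-s_n=(1+\theta)\gamma\nu h^3+O(h^4)\ge\gamma\nu h^3.$$
For every other finite $s_n$, Lemma 3.2 applies to both steps, and $a_n\ge\gamma_nh\lambda_1/(2\Lambda)$. Thus $s_{n+2}-s_n$ has a positive lower bound for $n\ge n_0$, and $s_n\to\infty$.

Consequently $f(v_n)=b_0$ for all large $n$. This also holds if $s_1=\pm\infty$, since the coordinate axes are invariant. For such $n$,
$$\|v_n-\bar u_n\|=b_n\|Mv_n\|\ge\frac{\lambda_1b_0}{2\Lambda}\|v_n\|.$$
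Now (2.2) gives (i), with $q$ independent of $\kappa$.

(ii) Let $g=\gamma'(1-1/\psi')$ be the constant relaxation factor, and put $g_*=\bar\gamma+(2+\sigma)hV$. For small $h$, the function $Q(\cdot,r)$ is increasing on $[0,2]$, and
$$Q(g_*,r)=h^2V(1+\sigma/2-r)+O(h^3).$$
If $g\le g_*$, let $I=[7/2,9/2]$. On this interval $r=1+\sigma$ and $\Omega\ge\sigma^2/4$. If $g>g_*$, let $I=[17/2,19/2]$, where $r=1$ and $\Omega\le-\sigma^2/4$. In both cases,
$$\Omega\,Q(g,r)\le-\sigma^3Vh^2/8+O(h^3)=-2\nu h^2+O(h^3)\quad\text{on }I.$$
So $s_{n+1}<s_n$ whenever $n\ge n_0$ and $s_n\in I$. The required smallness of $h$ does not depend on $g$.

Since $-\infty<s_1<0$, induction with Lemma 3.2 gives $s_{n_0}\le n_0\epsilon_0\le1/2$. By (3.4), the sequence never crosses $I$. On the other hand, it increases by at least a fixed positive amount whenever $s_n\le5/2$. Using (3.4) again, we obtain $s_n\in[2,10]$ for all large $n$. Then $b_n\le h$, and (2.5) gives
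$$\|v_{n+1}\|\ge(1-6h)\|v_n\|\ge(1-12/\kappa)\|v_n\|.\qquad\square$$

**Remark 3.1.** The directions excluded in (ii) form a fraction $1/(1+e^{2T})$ of the unit sphere. The theorem covers every constant relaxation in $(0,2)$, including the two between which AG alternates. Taking $\xi_n=1$ and $\tau_n=0$ gives the same result for the classical method with a constant step $\lambda\le\mu/L$.

## 4. Unbounded acceleration without a long initial phase

Theorem 3.1 is asymptotic, since AG may need a long time to cross the slow region. We now remove this delay. The tool is a function of the iterate which responds strongly to one relaxation factor, weakly to distant factors, and hardly at all to the trial step $v_n\mapsto\bar u_n$.

**Lemma 4.1.** *Let $I,E\subset(0,3]$ be disjoint finite unions of compact intervals. Let $0<h_0<b_0\le1/100$ and $e>0$. There are finitely many $m_j\in[1,2]$ and $c_j\in\mathbb R$ such that, for all $b\in[h_0,b_0]$,*
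$$\Big|\sum_jc_j\log(1-bm_j)\Big|\le e,$$
*and $S(g,b)=\sum_jc_j\log(1-gbm_j+gb^2m_j^2)$ satisfies*
$$|S(g,b)-1|\le e\quad(g\in I),\qquad|S(g,b)-800gb|\le e\quad(g\in E).$$

*Proof.* Put $\zeta(g,b)=\frac b2\big(g+i\sqrt{4g-g^2}\big)$. Then $2\operatorname{Re}\zeta=gb$ and $|\zeta|^2=gb^2$. Hence $\zeta$ is a continuous injection into the open upper half-plane, and
$$1-gbm+gb^2m^2=|1-m\zeta|^2,\qquad m\in\mathbb R.$$
Let $K_I$ be the union of $\zeta(I\times[h_0,b_0])$ and its complex conjugate. Define $K_E$ in the same way. The set $K=K_I\cup K_E\cup[0,b_0]$ is a finite disjoint union of closed Jordan domains and arcs, so its complement is connected. It lies in the disc $\mathbb D=\{|z|\le1/4\}$.

Consider the function equal to $1/2$ near $K_I$, to $800z$ near $K_E$, and to $0$ near $[0,b_0]$. By Lemma 2.5 it can be approximated on $K$ by polynomials $P$. We may replace $P(z)$ by $(P(z)+\overline{P(\bar z)})/2$ and subtract its value at $0$. Thus we may assume that $P$ has real coefficients and $P(0)=0$.

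Every such polynomial belongs to the closed real span of $\{\log(1-mz):m\in[1,2]\}$ in the space of continuous complex functions on $\mathbb D$. Indeed, let a bounded real-linear functional $\Phi$ vanish on this family. Then $\sum_{k\ge1}m^k\Phi(z^k)/k=0$ on $[1,2]$. This power series converges for $|m|<4$, so all $\Phi(z^k)$ vanish. The claim follows from the Hahn–Banach theorem.

Hence some $F(z)=\sum_jc_j\log(1-m_jz)$ approximates the chosen function within $e/2$ on $K$. It remains to note that $S(g,b)=2\operatorname{Re}F(\zeta(g,b))$. □

**Example 4.1.** Fix the parameters $\gamma,\psi$ of AG, and an integer $N\ge\max\{2,1/(\theta\gamma)\}$. Put $\gamma^{(1)}=\theta\gamma$, $\gamma^{(2)}=\gamma$ and
$$\delta=\frac{\theta(1-\theta)\gamma}{10},\quad b_0=\min\Big\{\frac\mu8,\frac\delta8,10^{-4}\Big\},\quad h=\frac{b_0}N,\quad h_0=\frac{h\lambda_1}\Lambda,\quad e=\frac{h_0}N.$$
For $i=1,2$, apply Lemma 4.1 to
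$$I_i=[\gamma^{(i)}-\delta,\gamma^{(i)}+\delta],\qquad E_i=\{g\in[1/(2N),3]:|g-\gamma^{(i)}|\ge2\delta\}.$$
After adding zero coefficients, both applications use the same numbers $m_1,\dots,m_d$. Denote the coefficients by $c_{ij}$. On $\mathbb R^d$, let
$$M=\operatorname{diag}(m_1,\dots,m_d),\qquad t_i(u)=\sum_jc_{ij}\log|u^j|,\qquad\rho(u)=\frac{\min_j|u^j|}{\max_j|u^j|},$$
where $u^j$ are the coordinates of $u$.

Let $W$ be the continuous $40$-periodic function equal to $h$ on $[-1,1]$, equal to $b_0$ on $[2,38]$, and affine in between. For a parameter $\varrho\in(0,1/2)$, put
$$\chi(u)=\min\big\{1,\max\{0,\log(\varrho/\rho(u))\}\big\},$$
$$f(u)=\max\big\{b_0\chi(u),\ \min\{W(t_1(u)),W(t_2(u))\}\big\}.$$
If $u$ has a zero coordinate, put $f(u)=b_0$. Define $A$ by (2.3).

**Lemma 4.2.** *The problem of Example 4.1 is Lipschitz continuous, strongly pseudo-monotone and regular.*

*Proof.* The function $f$ equals $b_0$ near every nonzero point with a zero coordinate. Where $\chi<1$, the ratio $\rho$ is bounded below. Thus $f$ is locally Lipschitz away from $0$, and $\|u\|\,\|\nabla f(u)\|$ is essentially bounded. Hence $A$ is Lipschitz continuous. Strong pseudo-monotonicity follows from Lemma 2.3.

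Let $\bar u=v-bMv$, where $b=\lambda f(v)/\Lambda$ and $\lambda\in[\lambda_1,\Lambda]$. Then $b\in[h_0,b_0]$. If $v$ has no zero coordinate, passing from $v$ to $\bar u$ changes $\log\rho$ by at most $4b$, and each $t_i$ by at most $e\le b$. Therefore $|f(v)-f(\bar u)|\le4b_0b$. This is trivially true if $v$ has a zero coordinate. Consequently
$$\Lambda\|Av-A\bar u\|\le f(\bar u)\|Mv-M\bar u\|+4b_0b\|Mv\|\le6b_0\|v-\bar u\|\le\mu\|v-\bar u\|.\qquad\square$$

**Theorem 4.1.** *Under Assumption 2.1, fix $\gamma\in(0,2)$ and $\psi>1$. There is $q<1$ with the following property. For every $N\in\mathbb N$ and $\varepsilon>0$, there is a regular, Lipschitz continuous, strongly pseudo-monotone problem on some $\mathbb R^d$, with solution $0$, such that:*

*(i) AG with parameters $\gamma,\psi$ satisfies $\|v_{n+36}\|\le q\|v_n\|$ for all $n$ and all starting points.*

*(ii) G with arbitrary parameters $\gamma'\in(0,2)$ and $\psi'>1$ satisfies $\|v_N\|\ge\frac34\|v_1\|$ for all $v_1$ outside a fixed cone, which occupies at most a fraction $\varepsilon$ of the unit sphere.*

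*Proof.* By (2.2), the norms of the iterates do not increase. We may therefore enlarge $N$ and use Example 4.1. Choose $\varrho$ so small that the cone $\{\rho<2\varrho\}$ occupies at most a fraction $\varepsilon$ of the sphere.

For either algorithm, put $g_n=\gamma_nB_n$. Then $a_n=g_nb_n$, $|g_n-\gamma_n|\le\delta$ and $\gamma_n/2\le g_n\le\min\{2\gamma_n,3\}$. A step multiplies the $j$th coordinate by
$$1-a_nm_j+a_nb_nm_j^2\in[1-2a_n,\ 1-a_n/2].\tag{4.1}$$
If no coordinate vanishes, Lemma 4.1 and the choice of $e$ give
$$t_i(v_{n+1})-t_i(v_n)\in\begin{cases}[1/2,3/2],&g_n\in I_i,\\ [400a_n,1200a_n]\subset[0,1/2],&g_n\in E_i.\end{cases}\tag{4.2}$$

(i) If $v_1$ has a zero coordinate, then $f(v_n)=b_0$ for all $n$. Otherwise, for each $i$, the numbers $g_n$ alternate between $I_i$ and $E_i$. So $t_i(v_n)$ is nondecreasing, and it advances by between $1/2$ and $2$ in every two steps.

Consider 36 consecutive iterates. Their values of $t_i$ span at most $36$, so they meet at most one of the intervals $(40l-2,40l+2)$, $l\in\mathbb Z$. At most 16 of them lie in that interval. Taking both values of $i$ into account, at least four iterates have $f=b_0$. By (4.1), assertion (i) holds with
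$$q=1-\frac{\theta\gamma\lambda_1b_0}{4\Lambda},$$
which is independent of $N$ and $\varepsilon$.

(ii) Let $g$ be the constant relaxation factor, and let $\rho(v_1)\ge2\varrho$. By (4.1), it suffices to prove that
$$\sum_{j<n}a_j\le1/8,\qquad n\le N.\tag{4.3}$$
If $g<1/N$, the sum is at most $2b_0$. Otherwise choose $i$ with $|g-\gamma^{(i)}|\ge5\delta$. Then $g_n\in E_i$ for all $n$.

We use induction. Suppose that (4.3) holds for some $n<N$. Up to this index, every coordinate retains at least $3/4$ of its initial size. Hence $\chi(v_j)=0$ for $j\le n$. Let $l$ be the least integer with $40l-1\ge t_i(v_1)$. If $t_i(v_j)$ reaches $40l-1$, its first such value is at most $40l-1/2$, by (4.2). While it stays in $[40l-1,40l+1]$, we have $f=h$, and each step advances it by at most $3600h$. Since $3600hN<1$, it does not leave this interval by index $n+1$. In all cases,
$$400\sum_{j\le n}a_j\le t_i(v_{n+1})-t_i(v_1)\le42.$$
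This proves (4.3) for $n+1$. □

**Remark 4.1.** The Lipschitz constant $L$ in Theorem 4.1 must grow at least like a power of $N$. Indeed, (i) provides a fixed $k$ such that $\|v_{k+1}\|\le\|v_1\|/2$ for all $v_1$. In an unconstrained problem,
$$\|v_{n+1}-v_n\|\le2\Lambda\|Av_n\|,\qquad\|Av_{n+1}\|\le(1+2\Lambda L)\|Av_n\|.$$
Summing the first $k$ steps gives $\|v\|\le4\Lambda k(1+2\Lambda L)^k\|Av\|$ for every $v$. By (2.2), G with any fixed parameters then halves the error in $O((1+2\Lambda L)^{2k})$ steps. For the same reason, Theorem 3.1(i) cannot be strengthened to $\|v_n\|\le Kq^n\|v_1\|$ with $K$ independent of $\kappa$.

## 5. Slowdown beyond the golden ratio

We now reverse the ordering observed in [1]. Fix $\gamma\in(0,2)$ and a threshold $\gamma_*\in(0,\gamma)$. The example below does not depend on $\psi$ or on the choice between G and AG.

**Example 5.1.** Let $k=1-\gamma_*/2$ and $h=\sqrt{\mu/\kappa}$. On $\mathbb C^2$, put
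$$M(x,y)=\big((h+2i)x,\ (h+3kh+i)y\big),\qquad f(u)=\min\{b_0,\ h+b_0|t(u)|\},$$
and define $A$ by (2.3). The constant $b_0\le\min\{\mu/13,1/100\}$ is fixed after Lemma 5.1, and $\kappa$ is so large that $h\le b_0$.

By Lemma 2.4, $A$ has Lipschitz constant at most $3b_0(1+2\cosh1)/\Lambda\le\mu/\Lambda$. By Lemma 2.3, it is strongly pseudo-monotone with modulus $h^2/\Lambda$. Thus the problem belongs to $\mathcal P(\kappa)$.

Write $t_n=t(v_n)$, $f_n=f(v_n)$ and $\bar k=1-\bar\gamma/2$. Here $\bar\gamma$ is the mean (2.1) of the algorithm being run.

**Lemma 5.1.** *There is an absolute constant $K_0$ such that, if $t_n$ is finite,*
$$|t_{n+1}-t_n|,\ |t_{n+2}-t_n|\le K_0f_n^2,\qquad t_{n+2}-t_n=3(\gamma_1+\gamma_2)f_nZ_n,$$
*where*
$$|Z_n-(kh-\bar kf_n)|\le K_0(f_n+1-\lambda_n/\Lambda)f_n.$$
*Moreover, $\|v_{n+1}\|\ge\exp(-K_0f_n^2)\|v_n\|$.*

*Proof.* The complex diagonal entries of $M$ satisfy $\operatorname{Re}(m_1-m_2)=-3kh$ and $\operatorname{Re}(m_1^2-m_2^2)=-3+O(h^2)$. Since $h,b_n\le f_n$, formulas (2.4) and (2.6) give
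$$t_{n+1}-t_n=3a_n\big[kh-(1-\gamma_n/2)b_n+O(f_n^2)\big].$$
With $e_n=f_n+1-\lambda_n/\Lambda$, this becomes
$$t_{n+1}-t_n=3\gamma_nf_n\big[kh-(1-\gamma_n/2)f_n+O(e_nf_n)\big].$$
In particular, $f_{n+1}=f_n+O(f_n^2)$ and $e_{n+1}=O(e_n)$. Adding two consecutive steps and using (2.1) proves the assertions about $t_n$. The last assertion follows from (2.6) and $\operatorname{Re}m_j\le4h$. □

We fix $b_0$ so that also $K_0b_0\le(1-\gamma/2)/4$. Then $K_0f_n\le\bar k/4\le1/4$, and $f_{n+1},f_{n+2}\le2f_n$.

**Theorem 5.1.** *Under Assumption 2.1, run G or AG on Example 5.1, with the given $\gamma$ and a fixed $\psi>1$. There are $q<1$ and $K>0$, independent of $\kappa$, such that the following statements hold for all sufficiently large $\kappa$.*

*(i) If $\bar\gamma<\gamma_*$, then $\|v_n\|\le q^{\,n-K\sqrt\kappa}\|v_1\|$ for all $n$ and all starting points.*

*(ii) If $\bar\gamma>\gamma_*$ and $1\le t(v_1)<\infty$, then $\|v_n\|\ge c\,e^{-Kn/\kappa}\|v_1\|$ for all $n$. The constant $c>0$ may depend on $t(v_1)$, but not on $\kappa$.*

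*Proof.* Let $R=4/\bar k$. Choose $n_0$, independently of $h$, so that
$$K_0(1-\Lambda_{n_0}/\Lambda)\le\min\{\bar k/4,\ |k-\bar k|/8\}.$$
Take $h$ so small that $K_0Rh\le|k-\bar k|/8$. For $n\ge n_0$, Lemma 5.1 gives
$$Z_n\le-\bar kf_n/4\quad\text{if }f_n\ge Rh,\tag{5.1}$$
$$|Z_n-(kh-\bar kf_n)|\le|k-\bar k|f_n/4\quad\text{if }f_n\le Rh.\tag{5.2}$$

(i) Here $k<\bar k$. Suppose first that $t_1$ is finite. Since $h\le f_n$, (5.1) and (5.2) imply
$$t_{n+2}\le t_n-c_1f_n^2,\qquad n\ge n_0,$$
with $c_1>0$ independent of $h$. Regard $f$ as a function of $t$. On $[t_{n+2},t_n]$ we have $f\le2f_n$, so the integral of $f^{-2}$ over this interval is at least $c_1/4$. For indices of one parity, the intervals have disjoint interiors. If $|t_n|<1$, the interval lies in $[-2,2]$. Since
$$\int_{-2}^2f^{-2}\,dt=O(1/h),$$
only $O(1/h)=O(\sqrt\kappa)$ indices satisfy $|t_n|<1$. If $t_1$ is infinite, there are none.

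At every other index, $f_n=b_0$ and $\|v_n-\bar u_n\|\ge(\lambda_1b_0/\Lambda)\|v_n\|$. By (2.2), these steps reduce the norm by a fixed factor, and no step increases it. This proves (i).

(ii) Here $k>\bar k$. If $t_n\ge h$, then $|t_{n+1}-t_n|\le f_n/4\le t_n/2$. Hence $0<t_{n_0}\le t_1+n_0$, provided $h\le2^{-n_0}$.

We claim that $t_n\ge0$ implies $t_{n+2}\ge0$ for $n\ge n_0$. Put $\rho=2k/(k+\bar k)\in(1,2)$. If $f_n\le\rho h$, then (5.2) gives $Z_n\ge(k-\bar k)f_n/4>0$. If $f_n>\rho h$, we use
$$t_{n+2}\ge f_n-h-K_0f_n^2.$$
The right-hand side is nonnegative for $f_n\ge2h$, because $K_0f_n\le1/4$. It is nonnegative for $\rho h<f_n<2h$ once $4K_0h\le\rho-1$. This proves the claim.

Consider the indices $n_0,n_0+2,\dots$. As long as $f_n\ge Rh$, (5.1) shows that $t_n$ decreases by at least a fixed multiple of $f_n^2$. As $t_n$ stays nonnegative, the sum of $f_n^2$ over this initial phase is bounded independently of $h$. After this phase, $f_n\le2Rh$ at all these indices. Indeed, $f_n\ge Rh$ implies $0\le t_{n+2}<t_n$ and thus $f_{n+2}\le f_n$, while $f_n<Rh$ implies $f_{n+2}\le2Rh$.

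Including the remaining indices, we obtain
$$\sum_{j<n}f_j^2\le K_1+16R^2h^2n,$$
where $K_1$ depends on $t_1$ but not on $h$. The last assertion of Lemma 5.1 now gives (ii). □

**Remark 5.1.** Take $\gamma_*=\gamma(1-1/\phi)$. Then G is in case (i) for every $\psi<\phi$, and in case (ii) for every $\psi>\phi$. AG is in case (ii) for every $\psi$, because
$$\frac{1+\theta^2}{1+\theta}\ge2\sqrt2-2>1-\frac1\phi.$$
In case (i), a relative accuracy $\varepsilon$ takes $O(\sqrt\kappa+\log(1/\varepsilon))$ iterations. In case (ii), for $\varepsilon\le\min\{c^2,1/2\}$, it takes $\Theta(\kappa\log(1/\varepsilon))$ iterations, the upper bound coming from Lemma 2.2. The threshold can equally be placed at any other value of $\psi$. We make no claim at the threshold itself.

For a given problem, let $R_{\rm G}$ and $R_{\rm AG}$ be the suprema of the R-linear factors over all starting points.

**Corollary 5.1.** *Under Assumption 2.1, use the same fixed $\gamma\in(0,2)$ and $\psi>1$ in both algorithms. As $\kappa\to\infty$,*
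$$\sup_{\mathcal P(\kappa)}\frac{1-R_{\rm AG}}{1-R_{\rm G}}=\Theta(\kappa),\qquad\sup_{\mathcal P(\kappa)}\frac{1-R_{\rm G}}{1-R_{\rm AG}}=\Theta(\kappa).$$
*Both orders are attained by unconstrained problems in $\mathbb R^4$.*

*Proof.* Lemma 2.2 gives both upper bounds. Theorem 3.1 gives the first lower bound. For the second, apply Theorem 5.1 with $\theta\gamma<\gamma_*<\gamma(1+\theta^2)/(1+\theta)$. □

## 6. Conclusions

On the class $\mathcal P(\kappa)$, alternating golden ratio extrapolation can improve the asymptotic rate by a factor of order $\kappa$, and by no more. The gain can hold against all constant relaxations at once. A loss of the same order is also possible, either from alternation or from increasing $\psi$. Thus the numerical ordering in [1] does not follow from strong pseudo-monotonicity, even up to a constant factor. When the dimension and the Lipschitz constant are unrestricted, an unbounded gain occurs without a long initial phase.

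Our operators are not differentiable at the solution, and the constructions use the freedom to multiply a monotone operator by a positive function. We do not know whether Theorem 3.1 has an analogue for strongly monotone operators.

## References

1. C. Zhang, Z. Chu, New extrapolation projection contraction algorithms based on the golden ratio for pseudo-monotone variational inequalities, *AIMS Math.*, **8** (2023), 23291–23312.
2. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
3. B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
4. X. J. Cai, G. Y. Gu, B. S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.
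5. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
6. A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, *J. Mach. Learn. Res.*, **24** (2023). arXiv:2212.13955.
7. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, 2026, arXiv:2610.34975.
8. Z. Mu, Y. Peng, A note on the inertial proximal point method, *Stat. Optim. Inf. Comput.*, **3** (2015), 241–248.
9. Y. Shehu, O. S. Iyiola, Projection methods with alternating inertial steps for variational inequalities: Weak and linear convergence, *Appl. Numer. Math.*, **157** (2020), 315–337.
10. F. Iutzeler, J. M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, *Optim. Methods Softw.*, **34** (2019), 383–405.
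11. D. Young, On Richardson's method for solving linear systems with positive definite matrices, *J. Math. Phys.*, **32** (1953), 243–255.
12. B. Goujaud, D. Scieur, A. Dieuleveut, A. B. Taylor, F. Pedregosa, Super-acceleration with cyclical step-sizes, In: *Proceedings of AISTATS*, PMLR **151**, 2022.
13. Y. Wu, W. Zheng, Y. Cai, H. Luo, Accelerating min-max optimization via power-law stepsizes, 2026, arXiv:2606.01764.
14. G. P. Harmer, D. Abbott, Losing strategies can win by Parrondo's paradox, *Nature*, **402** (1999), 864.
15. A. Cima, A. Gasull, V. Mañosa, Parrondo's dynamic paradox for the stability of non-hyperbolic fixed points, *Discrete Contin. Dyn. Syst.*, **38** (2018), 889–904.
16. E. Hairer, C. Lubich, G. Wanner, *Geometric numerical integration*, 2nd ed., Berlin: Springer, 2006.
17. W. Rudin, *Real and complex analysis*, 3rd ed., New York: McGraw-Hill, 1987.
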